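\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{assumption}[1]
  {\par\medskip\noindent\textbf{Assumption #1.}\itshape}{\par\medskip}

\def\X{\mathcal{X}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator{\pif}{PIF}

\title{Short proofs of robustness for neural score-matching Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural score-matching Bayes is an amortised method for simulation-based
inference whose main guarantee is robustness to outliers. Bharti et al.\ (2026)
state this guarantee in two forms: an influence-function bound for general
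surrogates, and a Kullback--Leibler bound for conjugate ones. We treat both with
one elementary lemma about the ratio of the contaminated posterior to the clean
one. The conjugate theorem follows at full strength in a few lines, without
computing the posterior mean or covariance. The general theorem turns out to be
false as printed. We give a counterexample, and prove the theorem under the
missing hypothesis that the observed loss is bounded below. No weaker condition
on the observed loss suffices, and this one holds automatically for the mixture
density networks and normalising flows analysed in the original paper.
\end{abstract}

\section{Introduction}

Simulation-based inference (SBI; \citealp{Cranmer2020}) fits models that can be
sampled but whose likelihood cannot be evaluated, often by training a neural
surrogate for that likelihood. A few outliers can move the resulting posterior a
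long way. To prevent this, \citet{Bharti2026} proposed \emph{neural
score-matching Bayes} (NSM-Bayes), which inserts the surrogate into a weighted
score-matching loss. Their central theoretical claim is that an outlier then has
bounded influence. It appears as their Theorem~2 for the general method, and as
their Theorem~3 for its conjugate version, NSM-Bayes-conj.

The two statements have unrelated proofs. The first \emph{rests on a chain of
earlier results} \citep{Ghosh2016,Matsubara2022,Altamirano2023}, along which one
hypothesis is lost. The second \emph{rests on the closed-form divergence between
two Gaussians}, whose trace, quadratic and log-determinant terms are estimated
separately over several pages.

We give one short argument for both. The clean and contaminated posteriors have
the same prior, so their ratio involves only the change in the loss and a
normalising constant. Each notion of influence can be read off this ratio
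(Section~\ref{sec:method}). For NSM-Bayes-conj, this proves the original theorem
in full, together with a second conclusion for which \citet{Bharti2026} need
extra assumptions.

For general NSM-Bayes we do not prove the printed statement, because it is false:
it fails with a Gaussian prior, the recommended weight and a smooth surrogate
(Theorem~\ref{thm:counter}). We prove it with the lost hypothesis restored, and
show that it holds as printed for both architectures analysed by
\citet{Bharti2026}. These results are stated in Section~\ref{sec:theory}, where
Theorems~\ref{thm:general} and~\ref{thm:conj} are numbered like the results they
correspond to. Their complete proofs are Appendices~\ref{app:lemma},
\ref{app:general} and~\ref{app:conj}, and use no earlier robustness result.

\section{Background}

Let $\X=\R^{d_\X}$, and let $\pi$ be a prior Lebesgue density on
$\Theta\subseteq\R^{d_\Theta}$. The observations $x^o_1,\dots,x^o_n$ are drawn
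from a density $p_0$ and have empirical measure $\P_n$. We write $\|\cdot\|$ for
the Euclidean norm of a vector and the Frobenius norm of a matrix or array. The
gradient $\nabla$ and Laplacian $\Delta$ act on $x$, and all functions of
$\theta$ are taken to be measurable. We recall the method in
Section~\ref{sec:nsm}, and the notions of robustness and their existing proofs in
Section~\ref{sec:pif}. Assumptions A1--A5 are those of \citet{Bharti2026}, under
the same labels.

\subsection{Neural Score-matching Bayes}\label{sec:nsm}

Fix a learning rate $\beta>0$ and a loss $\ell:\Theta\times\X\to\R$. For a
finitely supported distribution $\P$, put
$\cL(\theta;\P):=\E_{X\sim\P}[\ell(\theta,X)]$. The generalised posterior
\citep{Bissiri2016} is
\begin{align}\label{eq:posterior}
  \pi(\theta|\P):=\frac{e^{-\beta n\cL(\theta;\P)}\,\pi(\theta)}{Z(\P)},
  \qquad
  Z(\P):=\int_\Theta e^{-\beta n\cL(\theta;\P)}\,\pi(\theta)\,d\theta .
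\end{align}
The constant $Z(\P)$ is always positive, and we say that the posterior
\emph{exists} if it is finite. We call $\cL_n:=\cL(\cdot\,;\P_n)$ the observed
loss and $\rho:=\pi(\cdot|\P_n)$ the clean posterior.

NSM-Bayes builds $\ell$ from a weight $w$ and a trained surrogate $q(x|\theta)$,
whose network parameters we suppress. Write
$s_\theta(x):=\nabla\log q(x|\theta)$ for its score.

\begin{assumption}{A1}
The weight $w:\X\to[0,\infty)$ is bounded and has a bounded gradient.
\end{assumption}
\begin{assumption}{A2}
Each $q(\cdot|\theta)$ is a positive, twice-differentiable density, and the
field $p_0w^2s_\theta$ and its divergence are integrable.
\end{assumption}

\noindent The loss is the weighted version \citep{Barp2019} of the score of
\citet{Hyvarinen2005}:
\begin{align}\label{eq:loss}
  \ell(\theta,x):=w(x)^2\|s_\theta(x)\|^2
  +2\,\nabla(w^2)(x)^\top s_\theta(x)+2\,w(x)^2\Delta\log q(x|\theta).
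\end{align}
NSM-Bayes-conj is the case in which $\pi$ is proportional to a Gaussian density
on $\Theta$ and the surrogate has the following form.

\begin{assumption}{A3}
The surrogate satisfies A2, and $q(x|\theta)\propto\exp(T(x)^\top\theta+b(x))$
for twice-differentiable maps $T:\X\to\R^{d_\Theta}$ and $b:\X\to\R$.
\end{assumption}

\subsection{Posterior Influence Functions}\label{sec:pif}

There are two versions of the posterior influence function (PIF). In both, $w$
and $\beta$ stay fixed while the data are perturbed, as in the original proofs.
The first moves a small mass to a point $x^c$:
\begin{align}\label{eq:pif}
  \pif_\Delta(x^c,\theta):=\frac{d}{d\epsilon}\,
  \pi\big(\theta\,\big|\,(1-\epsilon)\P_n+\epsilon\delta_{x^c}\big)
  \Big|_{\epsilon=0^+}.
\end{align}
This has a meaning only if the contaminated posterior exists for some
$\epsilon\in(0,1]$, in which case we call $x^c$ \emph{admissible}. The posterior
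is \emph{globally bias-robust} if $\pif_\Delta$ exists and is bounded over all
$\theta$ and all admissible $x^c$. \citet{Bharti2026} take admissibility for
granted and ask only for an upper bound. Our bounds are two-sided, while our
counterexample violates the upper bound.

The second version \citep{Altamirano2024} replaces one observation $x^o_j$ by
$x^c_j$. If $\P^c_n$ is the resulting empirical measure, then
\begin{align*}
  \pif_{\KL}(x^c_j):=\KL\big(\rho\,\big\|\,\pi(\cdot|\P^c_n)\big).
\end{align*}

Existing bounds on $\pif_\Delta$ start from a formula of \citet{Ghosh2016}.
\citet[Lemma~5]{Matsubara2022} turn it into conditions on the
$\epsilon$-derivative of the loss, \emph{assuming that the loss is bounded
below}. \citet[Proposition~B.1]{Altamirano2023} reduce those conditions to
finding an envelope $\gamma(\theta)$ for the loss with $\gamma\pi$ bounded and
integrable, and \citet{Bharti2026} exhibit such an envelope. The lower bound is
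automatic for non-negative losses, such as that of \citet{Reimann2026}, who use
the same criterion. However, the loss \eqref{eq:loss} can be arbitrarily
negative.

For $\pif_{\KL}$, \citet{Bharti2026} compute both Gaussian posteriors and control
them with trace, eigenvalue and determinant inequalities. Our route is closer to
that of \citet[Section~4]{Sprungk2020}, who compares posteriors through their
losses and normalising constants. His results also assume losses bounded below,
which can fail even for NSM-Bayes-conj.

\section{Methodology}\label{sec:method}

We bound both influence functions in terms of the clean posterior, and compare
that posterior with the prior only afterwards. The first step applies to any
loss.

\begin{lemma}\label{lem:ratio}
Suppose that $|\ell(\theta,x)|\le\gamma(\theta)$ for all $\theta$ and $x$, that
$\rho$ exists, and that $M:=\E_\rho[\gamma]<\infty$. Then, for every admissible
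$x^c$ and every $x^c_j$ with $Z(\P_n^c)<\infty$, both influence functions exist
and
\begin{align}
  |\pif_\Delta(x^c,\theta)|&\le 2\beta n\,\rho(\theta)\big(\gamma(\theta)+M\big),
  \label{eq:bound-delta}\\
  \pif_{\KL}(x^c_j)&\le 2\beta M+\log\big(Z(\P^c_n)/Z(\P_n)\big).
  \label{eq:bound-kl}
\end{align}
\end{lemma}

See Appendix~\ref{app:lemma} for the proof. Global bias-robustness therefore
holds once $(1+\gamma)\rho$ is bounded and integrable, and a bound on
$\pif_{\KL}$ needs in addition only an upper bound on $Z(\P^c_n)$.

The identities behind the lemma are known. The one behind \eqref{eq:bound-delta}
is the formula of \citet{Ghosh2016}, and the one behind \eqref{eq:bound-kl} is
the comparison used by \citet{Sprungk2020}. A condition placed directly on the
posterior density also appears in \citet[Theorem~1]{Fujisawa2026}. The saving
comes from applying the identities directly. Since $\cL(\theta;\P)$ is linear in
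$\P$, the textbook convexity argument for moment generating functions justifies
the differentiation, and no intermediate criterion is required.

\section{Robustness}\label{sec:theory}

We begin with the counterexample to the printed general theorem
(Theorem~\ref{thm:counter}). We then give its corrected form
(Theorem~\ref{thm:general}) and the conjugate theorem (Theorem~\ref{thm:conj}).

\subsection{Lack of Robustness without a Lower Bound on the Loss}

Theorem~2 of \citet{Bharti2026} asserts that
$\sup_{\theta,x^c}\pif_\Delta(x^c,\theta)<\infty$ under A1, A2 and the following
condition.

\begin{assumption}{A4}
The prior $\pi$ is bounded. There are non-negative $f\in L^2(\pi)$ and
$g\in L^1(\pi)$ such that $(f^2+f+g)\pi$ is bounded and, for all $\theta$ and
$x$,
\[
  \max\big\{w(x),\|\nabla(w^2)(x)\|\big\}\,\|s_\theta(x)\|\le f(\theta),
  \qquad
  w(x)^2\,|\Delta\log q(x|\theta)|\le g(\theta).
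\]
\end{assumption}

\begin{theorem}\label{thm:counter}
Let $\X=\R$ and $\Theta=\R^2$, let $p_0$ and $\pi$ be standard Gaussian
densities, and set
\[
  q(x|\theta)\propto\exp\Big(-\frac{x^2}{2}-\int_0^x\sin\big(a(\theta)t\big)\,dt\Big),
  \qquad
  a(\theta):=\frac{\theta_1^3}{1+\theta_2^2\,e^{3\theta_1^4}} .
\]
Take $w(x)=(1+(x-\nu)^2/\xi)^{-1/\zeta}$ with any $\nu\in\R$, $\xi>0$ and
$0<\zeta\le2$. Then A1, A2 and A4 hold, and every posterior
\eqref{eq:posterior} exists. Nevertheless,
$\sup_\theta\pif_\Delta(\nu,\theta)=+\infty$ for every $\beta>0$ and every
dataset whose points are not all equal to $\nu$.
\end{theorem}

The proof is given in Appendix~\ref{app:counter}. The score is bounded in
$\theta$ but oscillates rapidly in $x$. Along a thin ridge of parameters, the
Laplacian term in \eqref{eq:loss} then repeatedly outweighs the decay of the
prior. The weight is the inverse multi-quadratic one recommended by
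\citet{Bharti2026}, and we have $|s_\theta(x)|\le1+|x|$ and
$|s_\theta'(x)|\le1+\|\theta\|^3$, so the example also contradicts their
Corollary~1.

\subsection{Robustness of Neural Score-matching Bayes}

To repair the statement, we restore the hypothesis of \citet{Matsubara2022}. It
is needed only for the observed dataset.

\begin{assumption}{LB}
The observed loss $\cL_n$ is bounded below on $\{\theta:\pi(\theta)>0\}$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under A1, A2, A4 and LB, the NSM-Bayes posterior exists and is globally
bias-robust. If $\ell$ is bounded below on $\Theta\times\X$, then also
$\sup_{x^c_j}\pif_{\KL}(x^c_j)<\infty$.
\end{theorem}

See Appendix~\ref{app:general} for the proof, which uses the envelope
$f^2+2f+2g$ of \citet{Bharti2026}. The role of LB is to make $\rho/\pi$ bounded,
so that the conditions A4 places on the prior pass to the posterior. The next
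result shows that no weaker condition on $\cL_n$ can take its place.

\begin{proposition}\label{prop:sharp}
Suppose that A1, A2 and A4 hold, that $w>0$, and that $w$ and $p_0$ are
continuously differentiable. Suppose also that $\rho$ exists and every point is
admissible. If LB fails, then there is a surrogate satisfying A2 and A4, with the
same observed loss $\cL_n$, for which NSM-Bayes is not globally bias-robust.
\end{proposition}

The proof, in Appendix~\ref{app:sharp}, alters $q$ at countably many parameter
values. This is allowed because the assumptions ask for no continuity in
$\theta$.

\subsection{Robustness with Mixture Density Networks and Normalising Flows}

For the two architectures analysed by \citet{Bharti2026}, the additional
hypothesis is automatic.

\begin{proposition}\label{prop:networks}
Suppose that A1 holds and that $q$ is one of the following.
\begin{itemize}
  \item A Gaussian mixture density network whose component covariances have all
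  eigenvalues at least $\lambda>0$, uniformly in $\theta$.
  \item A masked autoregressive flow with standard Gaussian base, in which each
  shift is an affine function of the last hidden layer of a tanh network and each
  scale is the softplus of such a function. The parameter $\theta$ enters only
  through additive offsets inside the tanh units.
\end{itemize}
Then $\inf_\theta\ell(\theta,x)>-\infty$ for every $x$. In particular, LB holds
for every dataset and every point is admissible. In the first case, $\ell$ is
bounded below on $\Theta\times\X$.
\end{proposition}

See Appendix~\ref{app:networks} for the proof. For these surrogates, A1, A2 and
A4 alone give global bias-robustness, exactly as originally claimed. For mixture
density networks they also give a bounded $\pif_{\KL}$, which \citet{Bharti2026}
obtain only in the conjugate case.

\subsection{Robustness of Conjugate Neural Score-matching Bayes}

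The conjugate theorem needs no correction. Write
$J(x):=\nabla T(x)\in\R^{d_\Theta\times d_\X}$.

\begin{assumption}{A5}
There are constants $C,C'<\infty$ such that, everywhere on $\X$,
\[
  w\|J\|\le C,\qquad w^2\|J\|\,\|\nabla b\|\le C^2,\qquad
  w^2\|\nabla^2T\|\le C^2,\qquad \|\nabla(w^2)\|\,\|J\|\le C'.
\]
\end{assumption}

\begin{theorem}\label{thm:conj}
Under A1, A3 and A5, every NSM-Bayes-conj posterior exists, and
\[
  \sup_{x^c_j\in\X}\pif_{\KL}(x^c_j)<\infty,
  \qquad
  \sup_{\theta\in\Theta,\;x^c\in\X}|\pif_\Delta(x^c,\theta)|<\infty .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:conj}. The first bound is Theorem~3 of
\citet{Bharti2026}. The second is the conclusion of their Lemma~1, obtained here
without its additional conditions on $\nabla b$ and $\nabla^2b$. Like them, we
start from the fact that the loss is quadratic in $\theta$
\citep[Proposition~3.1]{Altamirano2023}, but we do not complete the square. The
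quadratic part is non-negative, so the loss decreases at most linearly in
$\|\theta\|$, and a Gaussian prior absorbs this.

\section{Conclusion}

Both robustness guarantees for NSM-Bayes follow from the ratio of two posteriors
and a bound on how negative the loss can be. For NSM-Bayes-conj, that bound
follows from the original assumptions, and the Gaussian calculations can be
dropped. For general surrogates it has to be assumed, or checked from the
architecture as in Proposition~\ref{prop:networks}.

Like the original results, ours keep the weight and learning rate fixed under
contamination. In practice both are estimated from the data, and we have not
bounded the influence that an outlier exerts through those estimates.

\appendix
\newpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proofs}

The two robustness theorems are proved in Sections~\ref{app:lemma},
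\ref{app:general} and~\ref{app:conj}, which can be read on their own. The other
sections concern Assumption LB: it cannot be dropped (\ref{app:counter}) or
weakened (\ref{app:sharp}), and it holds for the standard architectures
(\ref{app:networks}).

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:lemma}

\begin{proof}
Put $h:=\beta n\,(\cL_n-\ell(\cdot,x^c))$, so that $|h|\le2\beta n\gamma$. The
contaminated posterior in \eqref{eq:pif} is
$\rho\,e^{\epsilon h}/\E_\rho[e^{\epsilon h}]$, and admissibility gives an
$\epsilon_0>0$ with $\E_\rho[e^{\epsilon_0h}]<\infty$. By convexity,
\[
  h\le\frac{e^{\epsilon h}-1}{\epsilon}\le\frac{e^{\epsilon_0h}-1}{\epsilon_0}
  \qquad\text{for }0<\epsilon\le\epsilon_0 .
\]
Both ends are $\rho$-integrable, so by dominated convergence
$\E_\rho[e^{\epsilon h}]$ has right derivative $\E_\rho[h]$ at $0$. The quotient
rule gives
\begin{align}\label{eq:formula}
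  \pif_\Delta(x^c,\theta)=\rho(\theta)\big(h(\theta)-\E_\rho[h]\big),
\end{align}
which implies \eqref{eq:bound-delta}. For \eqref{eq:bound-kl}, take the
$\rho$-expectation of the following identity, valid wherever $\pi>0$:
\[
  \log\frac{\rho(\theta)}{\pi(\theta|\P^c_n)}
  =\beta\big(\ell(\theta,x^c_j)-\ell(\theta,x^o_j)\big)
  +\log\frac{Z(\P^c_n)}{Z(\P_n)} . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\begin{proof}
\emph{The assumptions hold.} The integral in the definition of $q$ has modulus at
most $|x|$, so $q$ can be normalised. Writing $a=a(\theta)$, we have
\[
  s_\theta(x)=-x-\sin(ax),\qquad s_\theta'(x)=-1-a\cos(ax).
\]
The weight satisfies $w\le1$ and $|w'|\le w/(\zeta\sqrt\xi)$, and $(1+|x|)w(x)$
is bounded because $\zeta\le2$. This gives A1, and A4 with $f$ constant and
$g=1+|\theta_1|^3$. Assumption A2 holds because $p_0$ is Gaussian. The same
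bounds give a constant $K$ with
\begin{align}\label{eq:osc}
  \big|\ell(\theta,x)+2a\,w(x)^2\cos(ax)\big|\le K
  \qquad\text{for all }\theta\text{ and }x .
\end{align}
In particular, $|\ell|\le\gamma:=K+2|a|$.

\emph{The posteriors exist.} Outside the ridge
$\{|\theta_2|\le e^{-\theta_1^4}\}$ we have
$|a|\le|\theta_1|^3e^{-\theta_1^4}\le1$, and on it $|a|\le|\theta_1|^3$. Since
$\pi\le1$, for every $t>0$,
\[
  \int_\Theta e^{t|a(\theta)|}\pi(\theta)\,d\theta
  \le e^t+2\int_\R e^{t|u|^3-u^4}\,du<\infty .
\]
Hence every $Z(\P)$ is finite and $\E_\rho[\gamma]<\infty$, so
\eqref{eq:formula} applies at every $x^c$.

\emph{The influence is unbounded.} Let $Y:=\{\nu,x^o_1,\dots,x^o_n\}$. There are
positive integers $a_k\to\infty$ with $\cos(a_ky)\to1$ for all $y\in Y$. This is
Dirichlet's simultaneous approximation, and it follows from compactness: choose
integers $r_k$ with $r_{k+1}-r_k\ge k$ along which $(e^{\mathrm{i}r_ky})_{y\in Y}$
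converges, and put $a_k:=r_{k+1}-r_k$.

Set $\theta^{(k)}:=(a_k^{1/3},0)$, so that $a(\theta^{(k)})=a_k$, and let
$\kappa:=\frac1n\sum_iw(x^o_i)^2$. We have $w(\nu)=1$, and $0<\kappa<1$ because
some $x_i^o\ne\nu$. By \eqref{eq:osc},
\[
  \cL_n(\theta^{(k)})=-2a_k\big(\kappa+o(1)\big),\qquad
  \ell(\theta^{(k)},\nu)=-2a_k\big(1+o(1)\big).
\]
For $x^c=\nu$, it follows that
\begin{align*}
  h(\theta^{(k)})&=2\beta n\,a_k\big(1-\kappa+o(1)\big)\to+\infty,\\
  \log\rho(\theta^{(k)})&=2\beta n\,a_k\big(\kappa+o(1)\big)
  -\tfrac12a_k^{2/3}+O(1)\to+\infty .
\end{align*}
As $\E_\rho[h]$ is finite, \eqref{eq:formula} gives
$\pif_\Delta(\nu,\theta^{(k)})\to+\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Applying A4 to each term of \eqref{eq:loss} gives $|\ell|\le\gamma:=f^2+2f+2g$,
with $(1+\gamma)\pi$ bounded and integrable. By LB, $\rho$ exists and is at most
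a constant multiple of $\pi$. So $(1+\gamma)\rho$ is bounded and integrable, and
\eqref{eq:bound-delta} gives the first claim. If $\ell\ge-K$, then
$Z(\P^c_n)\le e^{\beta nK}$, and \eqref{eq:bound-kl} gives the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
We may assume that $\pif_\Delta$ exists and is bounded for $q$, since otherwise
$q$ is the required surrogate. As LB fails, there are distinct $\theta^{(k)}$
with $\pi_k:=\pi(\theta^{(k)})>0$ and $\rho(\theta^{(k)})/\pi_k\to\infty$. Fix a
point $x^c$ outside the dataset. Choose a smooth $\psi$ with $\nabla\psi(0)=0$
and $\Delta\psi(0)=-1$, supported in a ball about $0$ of radius less than
$\min_i\|x^c-x^o_i\|/\sup\pi$. For each $k$, multiply $q(x|\theta^{(k)})$ by
\[
  \exp\big(\pi_k\,\psi\big((x-x^c)/\pi_k\big)\big)
\]
and renormalise in $x$.

The score changes by a smooth field whose compact support misses the data, so A2
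still holds and $\cL_n$ is unchanged. This field is bounded uniformly in $k$, and
its divergence is $O(1/\pi_k)$. By A1, Assumption A4 therefore still holds after
adding $K$ to $f(\theta^{(k)})$ and $K/\pi_k$ to $g(\theta^{(k)})$, for a
constant $K$.

No $Z(\P)$ changes, since a countable set of parameters is null. On the other
hand, $\ell(\theta^{(k)},x^c)$ decreases by $2w(x^c)^2/\pi_k$, so the
contaminated posterior at $\theta^{(k)}$ is multiplied by
$\exp(2\epsilon\beta n\,w(x^c)^2/\pi_k)$. Thus $\pif_\Delta(x^c,\theta^{(k)})$
increases by $2\beta n\,w(x^c)^2\rho(\theta^{(k)})/\pi_k$, which tends to
infinity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:networks}}\label{app:networks}

\begin{proof}
Since $\nabla(w^2)=2w\nabla w$, the loss \eqref{eq:loss} can be written as
\[
  \ell=\|w\,s_\theta+2\nabla w\|^2-4\|\nabla w\|^2+2w^2\Delta\log q .
\]
By A1, it is enough to bound $\Delta\log q$ from below.

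For a mixture, $q(x|\theta)e^{\|x\|^2/(2\lambda)}$ is a finite sum of log-convex
functions of $x$, and is therefore log-convex. Hence
$\Delta\log q\ge-d_\X/\lambda$ for all $x$ and $\theta$.

For a flow, each layer sends $y$ to the vector with entries
$(y_i-\mu_i(y_{<i},\theta))/\sigma_i(y_{<i},\theta)$. Up to a constant,
$\log q(x|\theta)$ is $-\|z\|^2/2$ minus the sum of all the $\log\sigma_i$, where
$z$ is the image of $x$ under all the layers. As in \citet{Bharti2026}, we use
that tanh and its first two derivatives are bounded. It follows that $\mu_i$,
$1/\sigma_i$, $\log\sigma_i$ and their first two $y$-derivatives are bounded in
$(y,\theta)$. On bounded sets of inputs, each layer and its first two derivatives
are then bounded uniformly in $\theta$. The chain rule gives
$\sup_\theta|\Delta\log q(x|\theta)|<\infty$ for each fixed $x$.

In both cases, $\cL(\cdot\,;\P)$ is bounded below for every finitely supported
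$\P$, which gives LB and admissibility.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conj}}\label{app:conj}

\begin{proof}
Under A3, $s_\theta=J^\top\theta+\nabla b$, and \eqref{eq:loss} becomes
\[
  \ell(\theta,x)=\|w(x)J(x)^\top\theta\|^2+2\,\theta^\top v(x)+c(x),
  \qquad
  v:=w^2J\nabla b+J\nabla(w^2)+w^2\Delta T .
\]
The term $c(x)$ does not involve $\theta$ and cancels from every posterior, so we
remove it from $\ell$. By A5 and $\|\Delta T\|\le\sqrt{d_\X}\,\|\nabla^2T\|$, we
have $\|v\|\le V:=(1+\sqrt{d_\X})C^2+C'$. Hence, for all $\theta$ and $x$,
\[
  -2V\|\theta\|\le\ell(\theta,x)\le\gamma(\theta):=C^2\|\theta\|^2+2V\|\theta\| .
\]
In particular, $|\ell|\le\gamma$, and the numerator in \eqref{eq:posterior} is at
most $\bar\pi(\theta):=e^{2\beta nV\|\theta\|}\pi(\theta)$ for every $\P$. Since
$\pi$ is Gaussian, $(1+\gamma)\bar\pi$ is bounded and integrable. Therefore
$Z(\P)\le\int\bar\pi<\infty$ for every $\P$, and
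$(1+\gamma)\rho\le(1+\gamma)\bar\pi/Z(\P_n)$ is bounded and integrable. Both
claims follow from Lemma~\ref{lem:ratio}.
\end{proof}

\end{document}
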